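# The price of manifold stability for mean shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

The central limit theorem for mean shape asks for a mean that is unique and lies on the manifold part. We determine how far both demands can be met on a compact shape space $M/G$ with generically free action. Any set-valued rule that reproduces point masses and has a closed graph is admitted as a mean. First we attach to the isotropy groups an index $\kappa\in\{2,3,5,\infty\}$. A manifold stable mean that is unique for all sufficiently concentrated distributions charging the manifold part exists if and only if $\kappa=\infty$. This excludes Kendall's shape spaces $\Sigma_m^k$ with $k>m\ge3$. For finite $\kappa$, we then show that every manifold stable mean has arbitrarily concentrated finite mixture models in which it is non-unique on a set of weights of codimension at most $\kappa$. Averaged over the weights, the $\kappa$-th error moment of every estimator is at least of order $n^{-\kappa/2}\log n$. We construct a stable mean attaining both bounds for almost all sufficiently concentrated finite supports. Finally, on reflection shape spaces with $m\ge2$ and $k\ge m+2$, the Schoenberg mean is optimal in this sense, while intrinsic, Ziezold and full Procrustes means are not.

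## 1 An Index for Shape Spaces

Let a compact Lie group $G$ act isometrically on a closed connected Riemannian manifold $M$, and let $d$ be the intrinsic distance on the shape space $\Sigma=M/G$. As in Huckemann (2011), we assume that the set $M^*$ of points $p$ with trivial isotropy group $I_p$ is non-empty, hence open and dense. The manifold part $\Sigma^*=M^*/G$ consists of the *regular* shapes, and $\Sigma^0=\Sigma\setminus\Sigma^*$ is the singular part. For $B\subset\Sigma$ we write $B^*=B\cap\Sigma^*$.

The singular part is stratified by orbit type. Let $\partial\Sigma\subset\Sigma^0$ be the closure of the union of the strata of codimension one in $\Sigma$. Define the *index*

$$\kappa=2+\min\{j\ge0:\ \pi_j(I_p)\neq0\ \text{ for some }[p]\in\Sigma^0\setminus\partial\Sigma\},$$

with $\kappa=\infty$ if $\Sigma^0=\partial\Sigma$. Here $\pi_0\ne0$ means that the group is disconnected. A non-trivial compact, connected and simply connected Lie group has $\pi_2=0$ and $\pi_3\neq0$. Hence $\kappa\in\{2,3,5,\infty\}$.

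Consider Kendall's shape space $\Sigma_m^k=S_m^k/SO(m)$, where $S_m^k$ is the unit sphere of $m\times(k-1)$ matrices and $k>m\geq3$. Pre-shapes of rank $r\le m-2$ have isotropy $SO(m-r)$, and the largest singular stratum has codimension $2(k-m)+1$. On the reflection shape space $R\Sigma_m^k=S_m^k/O(m)$, $k>m\ge2$, the groups are $O(m-r)$ and the codimension is $k-m$. This gives the corresponding entries of Table 1.

| shape space | $\kappa$ |
|---|---|
| $R\Sigma_m^k$ with $m\ge2$, $k\ge m+2$ | $2$ |
| $\Sigma_m^k$ with $k>m\ge3$ | $3$ |
| unit sphere of $\mathbb R\oplus\mathbb H^2$ modulo the unit quaternions | $5$ |
| $\Sigma_2^k$, $\ R\Sigma_m^{m+1}$, $\ S^2/S^1$ | $\infty$ |

Table 1: *All four values of the index occur.*

## 2 Manifold Stability, Uniqueness and Risk

The central limit theorem behind the two-sample test requires a population mean that is regular and unique. Huckemann (2011) introduced manifold stability to secure the first requirement, and proved it for intrinsic and Ziezold sample means on $\Sigma_m^k$. Population versions on general shape spaces are due to Huckemann (2012) and, for intrinsic means, Tran Van et al. (2025). On a closed manifold, the second requirement holds for intrinsic means of all sufficiently concentrated distributions (Karcher (1977); Afsari (2011)). We ask whether any concept of a mean has both properties and, if not, how close one can come.

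**Definition.** A *mean* assigns to every Borel probability measure $P$ on $\Sigma$ a non-empty set $\mathfrak m(P)\subset\Sigma$ such that

- (M1) $\mathfrak m(\delta_x)=\{x\}$ for all $x\in\Sigma$;
- (M2) if $P_j\to P$ weakly and $\mathfrak m(P_j)\ni\mu_j\to\mu$, then $\mu\in\mathfrak m(P)$.

It is *manifold stable* if $\mathfrak m(P)\subset\Sigma^*$ whenever $P(\Sigma^*)>0$, and *weakly stable* if this holds whenever $P(\Sigma^*)=1$. It is *locally unique* if there is $\varepsilon>0$ such that $\mathfrak m(P)$ is a singleton whenever $P(\Sigma^*)>0$ and $P$ is supported in a ball of radius $\varepsilon$.

The minimizers of $\int\rho(\cdot,x)\,dP(x)$ form a mean for every continuous loss with $\rho(y,x)>\rho(x,x)$ for $y\ne x$. This covers intrinsic and Ziezold means, extrinsic means for every embedding of $\Sigma$, and full Procrustes means on Kendall's spaces.

**Theorem 2.1.** *A manifold stable and locally unique mean exists if and only if $\kappa=\infty$. If $\kappa<\infty$, every weakly stable mean is non-unique for some distributions carried by two arbitrarily close regular shapes.*

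To measure the failure, consider a *mixture model* $P_w=\sum_{i=0}^Nw_iP_i$. The $P_i$ are fixed distributions with $P_i(\Sigma^*)=1$, and $w$ ranges over the $N$-dimensional probability simplex $\Delta$. Let

$$Z=\{w\in\Delta:\ \mathfrak m(P_w)\text{ is not a singleton}\},$$

and let $\dim$ denote Hausdorff dimension, with $\dim\emptyset=-\infty$. For a Borel selection $\mu(w)\in\mathfrak m(P_w)$ and an estimator $\hat\mu_n$ based on $n$ independent observations from $P_w$, the *averaged risk* is

$$\mathcal R_{n,s}=\int_\Delta\mathbb E_w\, d\big(\hat\mu_n,\mu(w)\big)^s\,dw,\qquad s\ge2 .$$

It will be compared with the rates

$$\psi_n(s,\nu)=\begin{cases}n^{-s/2},&s<\nu,\\ n^{-\nu/2}\log n,&s=\nu,\\ n^{-\nu/2},&s>\nu.\end{cases}$$

Throughout, $c,C>0$ are constants that may depend on $\Sigma$, the mean, the model and $s$, but not on $n$, the selection or the estimator.

**Theorem 2.2.** *Let $\kappa<\infty$, let $\mathfrak m$ be weakly stable and let $\varepsilon>0$. There are regular shapes $x_0,\dots,x_N$ in a ball of radius $\varepsilon$ and $\eta>0$ with the following property. In every mixture model with $\int d(x_i,\cdot)\,dP_i<\eta$ for all $i$,*

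$$\dim Z\ge N-\kappa\qquad\text{and}\qquad\mathcal R_{n,s}\ge c\,\psi_n(s,\kappa)$$

*for every $s\geq2$, all large $n$, every selection and every estimator.*

The theorem covers noisy versions of the $x_i$ with smooth densities. It also covers point masses $P_i$ whose locations range over an open subset of $(\Sigma^*)^{N+1}$. The next result therefore shows that it is sharp.

**Theorem 2.3.** *Let $\kappa<\infty$. There is $\varepsilon>0$ such that the following holds for the models $P_i=\delta_{x_i}$, with $x_0,\dots,x_N\in\Sigma^*$ in a ball of radius $\varepsilon$, and with $\hat\mu_n$ any mean of the empirical distribution, $n\ge2$.*

*(i) There is a manifold stable mean such that, for every $N$ and almost every such $(x_0,\dots,x_N)$,*

$$\dim Z\le N-\kappa\qquad\text{and}\qquad\mathcal R_{n,s}\le C\,\psi_n(s,\kappa)\quad\text{for every }s\ge2 .$$

*(ii) There is a locally unique mean, necessarily not stable, with $\mathcal R_{n,s}\le Cn^{-s/2}$ for every such model and every $s\ge2$.*

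By (ii), the loss in Theorem 2.2 is caused by stability alone.

Topological obstructions to continuous means go back to Eckmann (1954) and Eckmann et al. (1962), and the negative half of Theorem 2.1 localizes their idea. Ellis (2013) uses topology to bound from below the dimension of the discontinuity sets of statistical procedures, including measures of location on spheres. Huckemann and Lytchak (2026) show that distributions with non-unique intrinsic means are dense on non-contractible Alexandrov spaces, among them $\Sigma^k_m$. These results on means use the global topology of the sample space, whereas small balls in $\Sigma$ are contractible. Hundrieser et al. (2026) assume non-uniqueness of a Fréchet-type mean and deduce that its worst-case risk does not tend to zero. Theorem 2.1 shows when stability forces their assumption even for concentrated data. Theorems 2.2 and 2.3 then use the averaged risk to separate better from worse stable means.

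## 3 The Manifold Part near a Singular Shape

Let $p\in M$ and $H=I_p$, and let $W$ be the normal space of the orbit at $p$. By the slice theorem (Bredon (1972)), $\exp_p$ identifies a small ball about the origin of $W/H$ with a ball $B$ about $[p]$, which we call a *slice ball*. The identification is bi-Lipschitz and preserves isotropy groups. Thus $B^*$ is homeomorphic to $W^*/H$, where $W^*$ is the set on which $H$ acts freely.

The first lemma is the classical filling argument for locally connected spaces (cf. Lefschetz (1942)).

**Lemma 3.1.** *Let $Y^*$ be dense in a compact metric space $Y$, and let $1\le l<\infty$. Suppose that every point of $Y$ has arbitrarily small open neighbourhoods $U$ with $U\cap Y^*$ $(l-1)$-connected.*

*(a) For every $\alpha>0$ there is $\beta>0$ such that each continuous map $S^i\to Y^*$, $i<l$, with image of diameter less than $\beta$ extends to a map of the disc into $Y^*$ with image of diameter less than $\alpha$.*

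*(b) If $Y$ is contractible, then $Y^*$ is $(l-1)$-connected.*

**Proof.** For (a), take a Lebesgue number of a cover by such neighbourhoods of diameter less than $\alpha$. For (b), extend a given map $S^i\to Y^*$, $i<l$, to a map of the disc into $Y$, and triangulate the disc finely. Keep the map on the boundary and move the images of the other vertices slightly into $Y^*$. Then redefine the map on the remaining simplices by (a), in order of increasing dimension. $\square$

**Lemma 3.2.** *For every slice ball $B$ and every finite $l$ with $1\le l\le\kappa-1$, the set $B^*$ is $(l-1)$-connected. If $\kappa<\infty$, then $\pi_{\kappa-1}(B^*)\ne0$ for some slice ball.*

**Proof.** If the centre $[p]$ is regular, then $B^*=B$ is contractible.

Next let $[p]\in\Sigma^0\setminus\partial\Sigma$, so that $\kappa<\infty$. Since $\partial\Sigma$ is closed, every non-trivial isotropy group $H'$ occurring in $W$ belongs to a point of $\Sigma^0\setminus\partial\Sigma$. Hence $\pi_j(H')=0$ for $j<\kappa-2$. In each of the cases $\kappa=2,3,5$ this gives $\dim H'\ge\kappa-2$. The corresponding stratum has codimension at least $2$ in $W/H$, so its preimage has codimension at least $2+\dim H'\ge\kappa$ in $W$. By transversality, $W^*$ is $(\kappa-2)$-connected. The principal bundle $W^*\to W^*/H$ gives the exact sequence

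$$\pi_i(W^*)\to\pi_i(W^*/H)\to\pi_{i-1}(H)\to\pi_{i-1}(W^*).$$

Thus $W^*/H$ is $(\kappa-2)$-connected, and $\pi_{\kappa-1}(W^*/H)$ maps onto $\pi_{\kappa-2}(H)$. A point $p$ attaining the minimum in the definition of $\kappa$ now yields the second assertion.

Finally let $[p]\in\partial\Sigma$. By induction on the dimension and the number of components of $H$, we may assume the first assertion at all points whose isotropy group is a proper subgroup of $H$. Let $S$ be the unit sphere of the orthogonal complement of the fixed space $W^H$. Put $L=S/H$ and $L^*=(S\cap W^*)/H$. Then

$$W^*/H\cong W^H\times(0,\infty)\times L^*.$$

Every $u\in S$ has a proper subgroup of $H$ as its isotropy group. Up to a trivial summand, its slice representation is that of $\exp_p(tu)$ for small $t>0$. By induction, $(L,L^*)$ satisfies the hypothesis of Lemma 3.1, so it suffices to show that $L$ is contractible.

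If $\dim L=0$, then $L$ is a point. Otherwise the stratum of $[p]$ has codimension at least two, and $[p]\in\partial\Sigma$ implies that $L$ has a stratum of codimension one. Then $L$ is an interval, or a compact Alexandrov space of curvature at least $1$ with non-empty boundary. Such a space is contractible by the soul theorem (Perelman (1991); see Grove and Searle (1997) for orbit spaces). $\square$

**An embedding.** Embed $M$ equivariantly in a representation of $G$ and apply generators of the invariant polynomials. The resulting map separates orbits. It induces an immersion of $\Sigma^*$, because every smooth invariant function is a smooth function of the generators (Schwarz (1975)). As last coordinate, append a smooth non-negative invariant function vanishing exactly on $M\setminus M^*$. After scaling, we may thus regard $\Sigma$ as a subset of the closure of the half-space $\mathbb R^D_+=\{z:z_D>0\}$, with

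$$\Sigma^*=\Sigma\cap\mathbb R^D_+,\qquad|x-y|\le d(x,y).$$

On compact subsets of $\Sigma^*$ the two distances are equivalent. The nearest point projection $\Phi$ onto $\Sigma$ is a smooth retraction $T\to\Sigma^*$ on an open neighbourhood $T\subset\mathbb R^D_+$ of $\Sigma^*$.

## 4 Lower Bounds for Every Stable Mean

We first show that a parameter oscillating at every scale is hard to estimate. Write $Q=[-1,1]^\nu$, and write $\langle u\rangle_A$ for the average of $u$ over $A$.

**Lemma 4.1.** *In a mixture model, let $w:2Q\to\Delta$ be smooth with $w_i\ge a>0$ and $|\nabla w_i|\le1/a$. Let $u:2Q\to\mathbb R^D$ be bounded and Borel. Suppose that for each $0<r\le r_0$ there is a cube $Q_r\subset2Q$ of side $2r$ with*

$$\big\langle|u-\langle u\rangle_{Q_r}|\big\rangle_{Q_r}\ge a .$$

*Then for $s\ge2$, $n\geq n_0$ and every bounded statistic $U$ of $n$ observations,*

$$\int_{2Q}\mathbb E_{w(\theta)}|U-u(\theta)|^s\,d\theta\ge c\,\psi_n(s,\nu),$$

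*where $c$ and $n_0$ depend only on $a,r_0,s,\nu,N,D$.*

**Proof.** Put $v(\theta)=\mathbb E_{w(\theta)}U$ and $e(\theta)=(\mathbb E_{w(\theta)}|U-u(\theta)|^2)^{1/2}$. By Jensen's inequality it suffices to bound $\int e^s$ from below.

Generate the observations by first drawing component labels $I_1,\dots,I_n$ from $w(\theta)$. Then $v$ is a polynomial in $w(\theta)$. The score $\sum_j\nabla\log w_{I_j}$ has mean zero and second moment at most $Cn$. As in the Cramér–Rao inequality, Cauchy–Schwarz gives

$$|\nabla v|\le C\sqrt n\,e,\qquad|v-u|\le e .$$

For $n^{-1/2}\le r\le r_0$, the Poincaré inequality now yields

$$a\le2\langle|u-v|\rangle_{Q_r}+Cr\langle|\nabla v|\rangle_{Q_r}\le Cr\sqrt n\,\langle e\rangle_{Q_r}.\tag{1}$$

Hence $\int e^s\ge c\,r^\nu(r\sqrt n)^{-s}$. Taking $r=r_0$ settles the case $s<\nu$, and taking $r=n^{-1/2}$ settles $s>\nu$.

For $s=\nu\ge2$, use all radii $r_i=2^{-i}r_0\ge n^{-1/2}$, $i\ge0$. Their number $J$ is of order $\log n$. Put $h=\sum_ir_i^{1-\nu}1_{Q_{r_i}}$. At each point this sum is at most twice its largest term, so

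$$\int h^{\nu/(\nu-1)}\le C\sum_ir_i^{-\nu}\operatorname{vol}(Q_{r_i})\le CJ .$$

By (1) and Hölder's inequality,

$$cJn^{-1/2}\le\int eh\le\|e\|_{L^\nu}(CJ)^{1-1/\nu}.$$

Thus $\int e^\nu\ge cJn^{-\nu/2}$. $\square$

The logarithm is that of the Ginzburg–Landau vortex energy (Bethuel et al. (1994)), with core radius $n^{-1/2}$. The use of moving averages below, to detect the topology of a discontinuous map, follows Brezis and Nirenberg (1995).

**Proof of Theorem 2.1 for $\kappa<\infty$.** By (M1), (M2) and compactness, for every $\alpha>0$ there is $\beta(\alpha)>0$ such that, for all $x$ and $P$,

$$\int d(x,\cdot)\,dP<\beta(\alpha)\quad\Longrightarrow\quad d(x,\mu)<\alpha\ \text{ for all }\mu\in\mathfrak m(P).\tag{2}$$

Take $\nu=\kappa$. Lemma 3.2 provides a slice ball $B$, of radius $r_B$, and a continuous map $\gamma:\partial Q\to B^*$ that is not null-homotopic in $B^*$. Given $\varepsilon>0$, shrink $\gamma$ radially into the concentric ball of radius $\varepsilon'=\min\{\varepsilon,r_B,\beta(r_B)/2\}$.

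Fix $x_0\in\gamma(\partial Q)$. By (2) and weak stability, all means of

$$(1-t)\delta_{\gamma(\theta)}+t\delta_{x_0},\qquad\theta\in\partial Q,\quad0\le t\le1,$$

lie in $B^*$. If they were all unique, they would depend continuously on $(\theta,t)$ by (M2). By (M1) they would then contract $\gamma$ to $x_0$ within $B^*$, a contradiction. $\square$

**Proof of Theorem 2.2.** Keep $B$, $\gamma$, $x_0$ and $\varepsilon'$. The open set $T_B=\{z\in T:\Phi(z)\in B^*\}$ retracts onto $B^*$, so $\gamma$ is not null-homotopic in $T_B$. Choose $\alpha>0$ such that $T_B$ contains the Euclidean $\alpha$-neighbourhood of $\gamma(\partial Q)$, and put $\beta=\beta(\alpha/2)$.

*The model.* Extend $\gamma$ to $A=\{1/2\le|\theta|_\infty\le2\}$, keeping it constant along rays. Choose $x_1,\dots,x_N\in\gamma(\partial Q)$ and a smooth partition of unity $\varphi=(\varphi_0,\dots,\varphi_N)$ on $2Q$ such that

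$$d(x_i,\gamma(\theta))<\beta/4\quad\text{whenever }\theta\in A\text{ and }\varphi_i(\theta)>0 .$$

Let $\eta=\min\{\varepsilon',\beta/4\}$, and let the $P_i$ be as in the theorem. The set $\Gamma=\bigcup_{w\in\Delta}\mathfrak m(P_w)$ is compact by (M2). It lies in $B^*$ by (2) and weak stability. Hence

$$a_0=\operatorname{dist}(\Gamma,\mathbb R^D\setminus T_B)>0 .$$

Fix $0<t<1$ with $t\operatorname{diam}\Sigma<\beta/4$. For $y$ in $\Delta'=\{y\in\Delta:\min_iy_i\ge1/(2N+2)\}$ put

$$w(\theta,y)=(1-t)\varphi(\theta)+ty.\tag{3}$$

Fix $y$ and let $u(\theta)=\mu(w(\theta,y))$. For $\theta\in A$ we have $\int d(\gamma(\theta),\cdot)\,dP_{w(\theta,y)}<\beta$. So (2) gives

$$|u-\gamma|<\alpha/2\quad\text{on }A.\tag{4}$$

No continuous map $Q\to T_B$ is within distance less than $\alpha$ of $\gamma$ on $\partial Q$. Indeed, together with a linear homotopy it would contract $\gamma$ in $T_B$. We use this observation twice.

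*Dimension.* If $w(Q,y)$ missed $Z$, then $u$ would be such a map by (M2) and (4). Therefore $\Delta'$ lies in the image of $Z\times Q$ under the Lipschitz map $(z,\theta)\mapsto(z-(1-t)\varphi(\theta))/t$. Thus $N\le\dim Z+\kappa$.

*Risk.* The moving average $u_r(\theta)=\langle u\rangle_{\theta+rQ}$ is continuous on $Q$. By (4) and uniform continuity of $\gamma$, there is $0<r_0\le1/2$, independent of $y$, such that $|u_r-\gamma|<\alpha$ on $\partial Q$ for all $r\le r_0$. So $u_r(\theta)\notin T_B$ for some $\theta\in Q$. Since $u$ takes values in $\Gamma$, we have $|u-\langle u\rangle_{Q_r}|\ge a_0$ throughout $Q_r=\theta+rQ$. Thus Lemma 4.1 applies to $U=\hat\mu_n$, uniformly in $y$.

For fixed $\theta$, the map (3) is a homothety of ratio $t$ from $\Delta'$ into $\Delta$. Hence

$$\mathcal R_{n,s}\ge\frac{t^N}{4^\kappa}\int_{\Delta'}\int_{2Q}\mathbb E_{w(\theta,y)}\big|\hat\mu_n-\mu(w(\theta,y))\big|^s\,d\theta\,dy\ge c\,\psi_n(s,\kappa).\qquad\square$$

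## 5 A Stable Mean Attaining the Bounds

We start from the extrinsic mean $\Phi(\int x\,dP)$ and change the projection away from $\Sigma^*$. The construction adapts the singular retraction of Hardt and Lin (1987) onto a highly connected compact manifold. Here the target $\Sigma^*$ is in general not compact, and Lemma 3.2 supplies only local connectivity.

**Proof of Theorem 2.3, and of Theorem 2.1 for $\kappa=\infty$.** Put $l=\min\{\kappa-1,D\}$. In this proof, diameters and $\operatorname{dist}$ are Euclidean.

*Step 1: a map on a subcomplex.* For a Lipschitz map $S^i\to\Sigma^*$, $i<l$, consider the infimum of the diameters of its Lipschitz fillings in $\Sigma^*$. Let $\Omega(t)\in[0,\infty]$ be the supremum of this quantity over all such maps of diameter at most $t$. In a manifold, a continuous filling can be approximated by Lipschitz ones with the same boundary values. So Lemmas 3.1(a) and 3.2 give $\Omega(t)\to0$ as $t\to0$. The non-decreasing functions

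$$\omega_0(t)=2t,\qquad\omega_{i+1}(t)=\omega_i(t)+2t+\Omega\big(2\omega_i(t)+t\big)$$

then also tend to zero. Fix $\varepsilon_0>0$ with $\omega_l(3\varepsilon_0)<\infty$.

Choose a locally finite rectilinear triangulation of $\mathbb R^D_+$ such that every simplex $\sigma$ satisfies

$$\operatorname{diam}\sigma\le\min\{\varepsilon_0,\operatorname{dist}(\sigma,\partial\mathbb R_+^D)\},$$

and such that every simplex meeting $\Sigma^*$ lies in $T$. Let $K_0$ consist of the simplices meeting $\Sigma^*$ and their faces. Define the *size* of $\sigma$ as $\operatorname{diam}\sigma+\max_{z\in\sigma}\operatorname{dist}(z,\Sigma)$. Let $K$ be the subcomplex consisting of $K_0$, all vertices, and all simplices of dimension at most $l$ and size at most $3\varepsilon_0$.

Define $f:|K|\to\Sigma^*$ as follows. On $|K_0|$ put $f=\Phi$. At every other vertex $v$ choose $f(v)\in\Sigma^*$ with $|f(v)-v|\le2\operatorname{dist}(v,\Sigma)$. Inductively, suppose that $|f(z)-z|\le\omega_i(t)$ on every simplex of $K$ of dimension at most $i$ and size $t$. The boundary of an $(i+1)$-simplex of $K\setminus K_0$ of size $t$ then has an image of diameter at most $2\omega_i(t)+t$. Fill it by a Lipschitz map of diameter at most $\Omega(2\omega_i(t)+t)+t$. This continues the induction. The resulting map is Lipschitz on finite subcomplexes, and

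$$|f(z)-z|\le\omega_l(t)\quad\text{on every simplex of }K\text{ of size }t.\tag{5}$$

*Step 2: a retraction onto $|K|$.* Let $b_v(z)$ be the barycentric coordinates of $z\in\mathbb R^D_+$. The vertices with $b_v(z)>0$ span the *carrier* of $z$. For numbers $\lambda_v\in[1,2]$, to be chosen in Step 4, put

$$a_v=\lambda_vb_v,\qquad\tau=\sup_{\sigma\notin K}\ \min_{v\text{ vertex of }\sigma}a_v,\qquad g=\max_va_v-\tau ,$$

with $\sup\emptyset=0$. Only faces of the carrier contribute to $\tau$. Hence these functions are continuous, non-negative and piecewise linear. We have $g>0$ wherever the largest $a_v$ is attained only once, so $\{g>0\}$ is dense. On this set define

$$R(z)=\frac{\sum_vc_v(z)\,v}{\sum_vc_v(z)},\qquad c_v=\frac{(a_v-\tau)_+}{\lambda_v}.$$

The vertices with $a_v>\tau$ span a face of the carrier, and this face belongs to $K$ by the definition of $\tau$. So $R(z)\in|K|$. On $|K|$ we have $\tau=0$ and $R(z)=z$.

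*Step 3: the mean.* For $z$ in the closed half-space, let $\Psi(z)$ be the set of limits of $f(R(z_j))$ along sequences $z_j\to z$ with $g(z_j)>0$. Put

$$\mathfrak m(P)=\Psi\Big(\int x\,dP(x)\Big).$$

This set is non-empty, and (M2) holds because $\Psi$ has a closed graph. If $g(z)>0$, then $\Psi(z)=\{f(R(z))\}$. In particular $\Psi(x)=\{x\}$ for $x\in\Sigma^*$. If $z_j\to x\in\Sigma^0$, the sizes of the carriers tend to zero, so (5) gives $\Psi(x)=\{x\}$ again. This proves (M1).

If $P(\Sigma^*)>0$, then $z=\int x\,dP$ lies in $\mathbb R^D_+$. Hence $\Psi(z)$ lies in the image under $f$ of a finite subcomplex, which is a compact subset of $\Sigma^*$. So $\mathfrak m$ is manifold stable.

The $c_v$ are locally Lipschitz, and $\sum_vc_v\ge g/2$. For $z,z'$ in a compact subset of $\mathbb R^D_+$ with $g(z)>0$, it follows that

$$d(\mu,\mu')\le C\,\frac{|z-z'|}{g(z)}\qquad\text{for }\mu\in\Psi(z),\ \mu'\in\Psi(z').\tag{6}$$

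One obtains this first for $g(z')>0$, and then in general by passing to the limit.

Let $\varepsilon=\varepsilon_0/2$. If $P$ charges $\Sigma^*$ and is supported in a ball of radius $\varepsilon$, then $\operatorname{dist}(z,\Sigma)<\varepsilon_0$. Thus every face of the carrier of $z$ of dimension at most $l$ belongs to $K$. If $l=D$, this gives $\tau(z)=0$ and $g(z)\ge1/(D+1)$. In particular $\mathfrak m$ is locally unique when $\kappa=\infty$, which completes the proof of Theorem 2.1.

*Step 4: choice of the $\lambda_v$.* Let $\kappa<\infty$, and draw the $\lambda_v$ independently and uniformly from $[1,2]$. We claim that, uniformly in $z\in\mathbb R^D_+$ with $\operatorname{dist}(z,\Sigma)<\varepsilon_0$,

$$\mathbb P_\lambda\{g(z)\le t\}\le Ct^\kappa.\tag{7}$$

We may assume $l=\kappa-1$ and $t<1/(2D+2)$. If $g(z)\le t$, then $\tau(z)>1/(2D+2)$. A face attaining $\tau(z)$ is not in $K$, so it has at least $\kappa+1$ vertices. At these vertices the $a_v$ differ by at most $t$, and $b_v\ge1/(4D+4)$. Fix $\kappa+1$ vertices with $b_v\ge1/(4D+4)$ and condition on one of their $\lambda_v$. The other $\kappa$ must then each fall in an interval of length at most $Ct$. Summing over the at most $2^{D+1}$ choices of vertices proves (7).

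For $x=(x_0,\dots,x_N)$ as in the theorem, write

$$g(w)=g\Big(\sum_iw_ix_i\Big),\qquad V(t)=\operatorname{vol}\{w\in\Delta:g(w)\le t\}.$$

By (7) and Fatou's lemma, $\liminf_{j\to\infty}j^\kappa V(1/j)$ is finite for almost every $\lambda$. By Fubini's theorem we can fix one $\lambda$ for which it is finite for every $N$ and almost every $x$.

The convex hull of the $x_i$ is compact in $\mathbb R^D_+$, so $g(w)$ is piecewise linear with finitely many pieces. Therefore $V$ is a polynomial for small $t>0$, and finiteness of the lower limit implies

$$V(t)\le C\min\{t^\kappa,1\}.\tag{8}$$

*Step 5: the bounds.* The set $Z$ lies in the polyhedron $\{w:g(w)=0\}$. If this polyhedron has dimension $i$, then $V(t)\ge ct^{N-i}$ for small $t$. So (8) gives $\dim Z\le N-\kappa$.

The empirical distribution is $P_{\hat w}$, where the relative frequencies satisfy $\mathbb E_w|\hat w-w|^s\le Cn^{-s/2}$. By (6) and (8),

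$$\mathcal R_{n,s}\le C\int_\Delta\min\big\{1,(\sqrt n\,g(w))^{-s}\big\}\,dw=Cs\,n^{-s/2}\int_{n^{-1/2}}^\infty\frac{V(t)}{t^{s+1}}\,dt\le C\psi_n(s,\kappa).$$

This proves (i).

For (ii), repeat Steps 1–3 with $l=D$, allowing fillings in all of $\Sigma$ that are Lipschitz for $d$. By a Lebesgue number argument, a small sphere lies in a small slice ball, where radial contraction gives a Lipschitz filling. So again $\Omega(t)\to0$. Every conclusion of Step 3 except stability remains valid. Now $g\ge1/(D+1)$ on the model, and (6) gives $\mathcal R_{n,s}\le Cn^{-s/2}$. Finally take the smaller of the two values of $\varepsilon$. $\square$

## 6 Classical Means on Kendall's Shape Spaces

In this section $\Sigma$ is either $R\Sigma_m^k$ with $m\ge2$ and $k\ge m+2$, so that $\kappa=2$, or $\Sigma_m^k$ with $k>m\ge3$, so that $\kappa=3$.

In the first case the optimal rates are attained by a mean already in use. The Schoenberg mean is the extrinsic mean for the embedding $[x]\mapsto x^Tx$ (Dryden et al. (2008); Bandulasiri et al. (2009)). Let $A=\int x^Tx\,dP$ have eigenvalues $\ell_1\ge\ell_2\ge\cdots$, and let $\Pi$ be the orthogonal projection onto the span of $m$ leading eigenvectors. The means are the matrices

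$$\Pi A\Pi+\frac{1-\operatorname{tr}(\Pi A)}m\,\Pi .$$

If $P(\Sigma^*)>0$, then $\ell_m>0$. Hence the Schoenberg mean is manifold stable.

**Proposition 6.1.** *On $R\Sigma_m^k$ with $m\geq2$ and $k\ge m+2$, the Schoenberg mean satisfies both bounds of Theorem 2.3(i) for every $N$ and almost every $(x_0,\dots,x_N)$.*

**Proof.** Represent the $x_i$ by pre-shapes. Put $A(w)=\sum_iw_ix_i^Tx_i$ and $g=\ell_m-\ell_{m+1}$. The mean is unique where $g>0$, and the perturbation bound of Davis and Kahan (1970) gives $\|\Pi-\Pi'\|\le C\|A-A'\|/g(A)$. The means of the model form a compact subset of $\Sigma^*$, on which the embedding is bi-Lipschitz. Thus the analogue of (6) holds.

Fix an open face of $\Delta$, and stack the matrices $\sqrt{w_i}\,x_i$ with $w_i>0$ to a matrix $Y$. For almost every $x$, this matrix has maximal rank, say $r$. At such $x$, the map $(w,x)\mapsto A=Y^TY$ is a submersion into the manifold of positive semidefinite matrices of trace one and rank $r$.

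In this manifold, $\{g=0\}$ is the union of the submanifolds on which $\ell_i=\dots=\ell_j$ is a maximal block of equal eigenvalues, $i\le m<j\le r$. Locally, each is the zero set of a submersion $F$. Namely, $F(A)$ is the trace-free part of the restriction of $A$ to the spectral subspace of the block, written in a smooth orthonormal frame. By parametric transversality, for almost every $x$ the map $w\mapsto A(w)$ is transversal to all these submanifolds on every face.

Near any zero of $g$ in $\Delta$, the map $w\mapsto F(A(w))$ is therefore a submersion from the affine hull of $\Delta$ to a space of trace-free symmetric matrices. That space has dimension at least two, so $\dim Z\le N-2$. Moreover $g$ is a gap between consecutive eigenvalues of $F(A(w))$. Lebesgue measure on such matrices has eigenvalue density proportional to $\prod_{a<b}|\ell_a-\ell_b|$. Hence $\operatorname{vol}\{g\le t\}\le Ct^2$ locally, and by compactness on $\Delta$. This is (8), and the computation in Step 5 gives the risk bound. $\square$

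The three fundamental types of means in Huckemann (2011) behave as if the index were one.

**Proposition 6.2.** *On the spaces of this section, let $\mathfrak m$ be the intrinsic, Ziezold or full Procrustes mean, and let $\varepsilon>0$. There are $\kappa+2$ regular shapes $x_i$ in a ball of radius $\varepsilon$ and $\eta>0$ such that, in every mixture model with $\int d(x_i,\cdot)\,dP_i<\eta$, every estimator has $\mathcal R_{n,s}\ge cn^{-1/2}$ for each $s\ge2$ and all large $n$.*

**Proof.** Let $[p]$ lie in the largest singular stratum. Then $W=W^H\oplus\mathbb K^b$, with $H$ acting on $\mathbb K^b$ by unit scalars. For reflection shapes, $\mathbb K=\mathbb R$ and $b=k-m$. For shapes, $\mathbb K=\mathbb C$ and $b=k-m+1$. In both cases $b\ge2$.

We first work in the cone $W/H$. Let $P$ be uniform on the orbits of

$$z_j=(1,e^{2\pi ij/\kappa},0,\dots,0)/\sqrt2\in\mathbb K^b,\qquad j=1,\dots,\kappa.$$

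Its expected squared distance from the orbit of $(a,\xi)\in W^H\oplus\mathbb K^b$ is

$$|a|^2+|\xi|^2+1-\frac2\kappa\sum_j|\langle\xi,z_j\rangle| .$$

The average of the $|\langle\xi,z_j\rangle|^2$ is $(|\xi_1|^2+|\xi_2|^2)/2$, and they are all equal exactly when $\xi_1\xi_2=0$. By Cauchy–Schwarz, $P$ has exactly two intrinsic means, $y_1=[e_1/\sqrt2]$ and $y_2=[e_2/\sqrt2]$, at distance one from each other.

For $t_0>0$, the distribution $(1-t_0)P+t_0\delta_{y_i}$ has the unique mean $y_i$ (as in Hundrieser et al. (2026)). Fix $t_0$ so small that all means along the segment joining these two distributions lie within $1/10$ of $\{y_1,y_2\}$.

Transfer the $\kappa+2$ atoms to $\Sigma^*$ by $[\xi]\mapsto[\exp_p(h\xi)]$. The three means use the distances $d$, $2\sin(d/2)$ and $\sin d$, where $d\le\pi/2$. Divided by $h$, each converges locally uniformly to the distance of the tangent cone $W/H$ as $h\to0$. All means stay within $O(h)$ of $[p]$. So for small $h$ there are open sets $U_1,U_2\subset\Sigma$ at positive distance whose union contains all means along the segment, with the means of the $i$-th endpoint in $U_i$. By (M2), this persists under small changes of the components and the weights.

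Let $\varphi:[-2,2]\to\Delta$ run smoothly along the segment, constant on $[-2,-1/2]$ and on $[1/2,2]$. Use (3) with small $t$. Take a Lipschitz function $\chi$ equal to $0$ on $U_1$ and to $1$ on $U_2$. Then $u(\theta)=\chi(\mu(w(\theta,y)))$ takes only the values $0$ and $1$. For $r\le1/2$, its moving average passes from $0$ to $1$. Where that average equals $1/2$, the mean oscillation of $u$ is $1/2$. Apply Lemma 4.1 with $\nu=1$ to $U=\chi(\hat\mu_n)$, and integrate over $y$ as before. $\square$

| | intrinsic, Ziezold, full Procrustes | best stable mean | without stability |
|---|---|---|---|
| $R\Sigma_m^k$, $s=2$ | $\gtrsim n^{-1/2}$ | $n^{-1}\log n$ | $\lesssim n^{-1}$ |
| $\Sigma_m^k$, $s=2$ | $\gtrsim n^{-1/2}$ | $n^{-1}$ | $\lesssim n^{-1}$ |
| $\Sigma_m^k$, $s=3$ | $\gtrsim n^{-1/2}$ | $n^{-3/2}\log n$ | $\lesssim n^{-3/2}$ |
| $\Sigma_m^k$, $s>3$ | $\gtrsim n^{-1/2}$ | $n^{-3/2}$ | $\lesssim n^{-s/2}$ |

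Table 2: *Orders of the averaged risk on the spaces of this section. Lower bounds hold on open sets of arbitrarily concentrated finite supports, upper bounds for almost all sufficiently concentrated finite supports.*

## 7 Discussion

Manifold stability removes the hypothesis of a regular mean from the central limit theorem. By Theorem 2.1, when $\kappa<\infty$ no change of metric, embedding or loss that yields a stable mean also removes the hypothesis of uniqueness, however concentrated the data. Our bounds do not contradict the central limit theorem at a fixed distribution. They limit its uniformity: in the models of Theorem 2.2, the $\kappa$-th moment of $\sqrt n\,d(\hat\mu_n,\mu)$, averaged over the weights, tends to infinity.

Table 2 also shows that the classical means on $\Sigma_3^k$ can be improved substantially without giving up stability. The improvement concerns rates, with constants depending on the model, and different means are different population parameters. The mean of Section 5 depends on auxiliary choices. We have not shown that it minimizes an expected loss or that it commutes with relabelling the landmarks. The Schoenberg mean has both properties on reflection shape spaces. We leave open whether an optimal stable mean with these properties exists on $\Sigma_3^k$.
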